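# A Sharp Condition for Threshold Equilibria in the Intrusion Response Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stopping game with which Hammar and Stadler model intrusion response against a dynamic attacker. We give a necessary and sufficient condition for this game to have a threshold equilibrium under all false-alarm costs and all observation distributions. When the condition fails, there are instances in which every equilibrium alternates between stopping and continuing any prescribed number of times as the defender's belief grows. We also determine the memory that equilibrium play requires. For all parameter values, the belief and one extra bit suffice, and the bit cannot be dropped in general. Finally, a pure equilibrium exists if and only if the observations reveal the state.

## I. Introduction

An automated response system must decide from noisy alerts when to act against a possible intruder. A threshold rule, which acts once an intrusion is sufficiently probable, is easy to learn and to deploy. It is therefore useful to know when such a rule is optimal against an attacker that adapts to it.

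Hammar and Stadler [1] pose this question as a zero-sum game in which the defender has $L$ stop actions. Their Theorem 1 has three parts. Part (A) states that a mixed equilibrium exists, and that a pure one exists if the defender can tell whether an intrusion is under way. Part (B) states that, for totally positive (TP-2) observations, the defender has a threshold best response to every stationary attacker. Part (C) states that the attacker has a threshold best response to a monotone defender.

Two questions remain. Threshold best responses do not yield a threshold equilibrium, since equilibrium requires mixing. Moreover, the general existence theorems provide history-dependent strategies, whereas the strategies in [1] depend only on the belief, the number of remaining stops and, for the attacker, the state.

This paper makes three contributions. First, we characterize the parameters for which a threshold equilibrium exists regardless of the false-alarm costs and the observations. In particular, no restriction on the rewards is needed when the probability of stopping an intrusion is the same at every level. Second, we show that outside this set no bounded number of thresholds suffices. The construction also gives a counterexample to [1, Thm. 1.B] as stated. Third, for all parameter values we construct an equilibrium that adds a single bit to the belief, show that this bit can be necessary, and prove the converse of the criterion for pure equilibria.

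## II. The Intrusion Response Use Case

We take the use case from [1]. A defender watches the alerts of an IT infrastructure and holds an ordered list of defensive actions, the last of which closes the gateway. Each action is costly when there is no intrusion and is rewarded during one. Actions may also raise the probability that an intrusion is stopped in later time-steps. The attacker sees everything that the defender sees. It chooses when to start an intrusion and when to abort it.

## III. Formalizing the Use Case

We describe the game $\Gamma$ in terms of the defender's cost, which is the negative of the reward in [1].

**States and actions.** The state is $s=0$ (no intrusion), $s=1$ (intrusion), or terminal. The *level* $l$ is the number of stops that the defender has left. Play begins with $s=0$ and $l=L$. In each time-step, both players simultaneously choose to stop or to continue. We write $a=1$ if the defender stops and $a=0$ otherwise.

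**Transitions.** The next level is $l-a$, and the game ends at level $0$. In state $0$, an attacker stop *starts* an intrusion and moves the state to $1$. In state $1$, an attacker stop *aborts* the intrusion and ends the game. If the attacker continues in state $1$, the game ends with probability $\phi_l$, where $1>\phi_1\ge\dots\ge\phi_L\ge0$. Otherwise the state is unchanged.

**Costs.** A defender stop in state $0$ has the *false-alarm cost* $c_l>0$. If the attacker continues in state $1$, the cost is $d>0$ when the defender continues and $-r_l<0$ when it stops. All other costs are zero. The defender minimizes, and the attacker maximizes, the expected total cost with discount factor $\gamma\in(0,1)$. The model of [1] is the case $c_l=|\mathrm R_{\rm cost}|/l$, $r_l=\mathrm R_{\rm st}/l$, $d=|\mathrm R_{\rm int}|$. We abbreviate

$$q_l=1-\phi_l,\qquad \gamma_l=\gamma q_l,\qquad e_l=r_l+d,\qquad \Lambda_l=\frac d{1-\gamma_l}.$$

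**Observations.** After each transition to a state $s\in\{0,1\}$, an observation $o$ is drawn from a distribution $f_s$ on a finite set. The *public history* consists of the observations and the defender's actions. The attacker also knows the states and its own actions. A public history is *reached* under a strategy pair if, with positive probability, it occurs while the game is running.

**Beliefs.** The belief $b$ is the probability that $s=1$, given the public history and given that the game is running. Its *odds* are $x=b/(1-b)$. The belief is computed from the attacker strategy of the pair under consideration. Deviations by the attacker are unobserved and do not change the update rule.

**Strategies.** Strategies and deviations may depend on a player's whole history. A strategy is *stationary* if it depends only on $(l,b)$ for the defender, or on $(l,b,s)$ for the attacker. A *one-bit* defender strategy keeps a bit $\sigma\in\{-,+\}$ and stops with probability $p_l(b,\sigma)$. It then redraws the bit from a distribution that depends only on $(l,b,\sigma,a,o)$.

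**Threshold equilibria.** A strategy pair is *monotone* if, among reached histories of the same level, a larger belief never has a smaller defender stopping probability. Threshold rules and averages of threshold rules have this property. A *threshold equilibrium* is a monotone Nash equilibrium.

## IV. Game-Theoretic Analysis

### A. The Stage Game

We use the recursive structure of one-sided games [8], [9] with unnormalized beliefs $m=(m_0,m_1)\in\mathbb R_+^2$. A *move* of the attacker is a pair $(k,n)\in[0,m_0]\times[0,m_1]$. Here $k$ is the mass that starts an intrusion and $n$ is the mass that continues one. Before the next observation, the masses are

$$z=(m_0-k,\;k+q_ln).\tag{1}$$

Set $W_0=0$ and $G_l(z)=\sum_oW_l\big(f_0(o)z_0,f_1(o)z_1\big)$. The costs of continuing and of stopping, which we call the two *branches*, are

$$Q_l^0(k,n)=dn+\gamma G_l(z),\qquad Q_l^1(k,n)=c_lm_0-r_ln+\gamma G_{l-1}(z).\tag{2}$$

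In the *stage game*, the defender picks $p\in[0,1]$ and pays $Q_l^p=(1-p)Q_l^0+pQ_l^1$. The value of $\Gamma$ is given by the solution of

$$W_l(m)=\max_{k,n}\;\min\{Q_l^0(k,n),Q_l^1(k,n)\}.\tag{3}$$

### B. The Structure of Equilibria

The condition that governs threshold structure at a level $l\ge2$ is

$$\phi_l=\phi_{l-1}\qquad\text{or}\qquad\frac{\gamma(1-\phi_l)\,d}{1-\gamma(1-\phi_{l-1})}\le r_l+d.\tag{4}$$

The inequality reads $\gamma_l\Lambda_{l-1}\le e_l$. Its left side bounds the damage that an intruder can still cause after a stop at level $l$. Its right side is the immediate gain from that stop.

**Theorem 1.** *The game $\Gamma$ has the following properties.*

**(A)** *For all parameter values, there is a Nash equilibrium $(\pi_D^*,\pi_A^*)$ in which $\pi_A^*$ is stationary and $\pi_D^*$ is a one-bit strategy. There are $\beta_l\in[0,1)$ such that the attacker aborts with positive probability exactly when $b>\beta_l$. On $(\beta_l,1]$, the defender stops with a constant probability of at least $d/e_l$.*

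*An equilibrium in which both strategies are stationary need not exist. A pure equilibrium exists if and only if $f_0$ and $f_1$ have disjoint supports.*

**(B)** *Suppose that (4) holds for all $l\in\{2,\dots,L\}$. Then $(\pi_D^*,\pi_A^*)$ is a threshold equilibrium for all $c_1,\dots,c_L$ and all $f_0,f_1$. More precisely,*

$$p_l(b,-)\le p_l(b,+)\le p_l(b',-)\qquad\text{whenever }b<b'.\tag{5}$$

*There are $\alpha_l\le\beta_l$ and a pure best response to $\pi_A^*$ that continues for $b<\alpha_l$ and stops for $b>\alpha_l$. At each level, the beliefs at which the attacker starts with positive probability form at most two intervals, and at most one if $l=1$.*

**(C)** *Suppose that (4) fails at some level $l$, and let $N\ge1$. Then there are costs $c_1,\dots,c_L$ and TP-2 distributions $f_0,f_1$ with the following property. Every Nash equilibrium reaches histories $h_1,\dots,h_{2N}$ of level $l$, with beliefs $b_1<\dots<b_{2N}$, such that the defender stops with probability $1$ at $h_i$ for odd $i$ and with probability $0$ for even $i$.*

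*Proof.* See Appendix A. ∎

Fix $\gamma$, $d$, $(r_l)$ and $(\phi_l)$. Parts (B) and (C) show that **a threshold equilibrium exists for all false-alarm costs and all observation distributions if and only if (4) holds at every level $l\ge2$.**

### C. Discussion of the Results

(*i*) The behavior in part (C) occurs within the parameterization of [1], with $L=2$, $\gamma=0.99$ and $\phi_l=1/(2l)$. In that instance no threshold strategy is a best response to the stationary strategy $\pi_A^*$ (Appendix B). Hence [1, Thm. 1.B] needs a further hypothesis. TP-2 does not help, because with two states it can always be arranged by sorting the observations by likelihood ratio.

(*ii*) In the instances of part (C), the exploitability of monotone pairs is bounded away from zero. Otherwise, since behavior strategies form a compact set on which the discounted cost is continuous, a sequence of monotone pairs would converge pointwise to an equilibrium. The beliefs and stopping probabilities at $h_1$ and $h_2$ would converge too, which contradicts monotonicity.

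(*iii*) Necessity in (4) refers to all false-alarm costs. Particular costs may admit a threshold equilibrium although (4) fails. This is the case for the numerical values used in the experiments of [1] (Appendix B).

(*iv*) We do not claim that the thresholds $\alpha_l$ are ordered in $l$, or that the attacker's starting rule has a single threshold when $l\ge2$.

## V. Related Work

### A. Optimal Stopping for Intrusion Response

The closest work is [1], together with its preliminary version [2] and the treatment in [3, Thm. 2.1]. For a related recovery game, Hammar, Li, Stadler and Zhu state threshold best responses in the single-server case and the existence of a perfect Bayesian equilibrium [4, Thms. 1–2]. Threshold results for a single decision maker with several stops appear in [5]–[7]. The structural statements in these works concern a fixed opponent or environment and give sufficient conditions. Theorem 1 concerns equilibria, and its condition is also necessary.

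### B. Games with One-Sided Information

The recursion (3) and the concavity of its solution are instances of known results [8], [9]. We derive them for completeness. Steering the uninformed player by a vector of promised payoffs is the idea behind De Meyer's dual game [10], and the reduction of promises to extreme points is familiar from repeated games [11]. Our one-bit strategy combines these two ideas. A small automaton is optimal for the uninformed player in the example of [12], for a range of parameters. Belief-based strategies are also known to be insufficient in partially observed reachability games [13].

The attacker's strategy has two precedents. In the Dynkin game of De Angelis, Ekström and Glover [14], the informed player randomizes so as to reflect the belief at a boundary, as our attacker does when it aborts. In Ritov's analysis of CUSUM [15], the change time is chosen so as to lift the posterior, as our attacker does when it starts. Neither model has several defender stops, which are the source of the dichotomy in Theorem 1.

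## VI. Conclusion and Future Work

Condition (4) separates the parameters for which a monotone defender is always optimal from those for which arbitrarily many switches can be forced. In both cases, the level, the belief and one bit suffice for equilibrium play. An exact criterion for prescribed false-alarm costs remains open, as does the worst-case loss of threshold strategies when (4) fails.

## Appendix A: Proofs

We use the minimax theorem in the following form: a continuous function on a product of compact convex sets, concave in one argument and convex in the other, has a saddle point [16]. We write

$$W_l[b]=W_l(1-b,b),\qquad w_l(x)=W_l(1,x),$$

and define $G_l[\xi]$ and $g_l(y)$ from $G_l$ in the same way. Let $M_l=\max_\xi G_l[\xi]$, and let $\xi_l$ be the smallest maximizer. Put $G_l^p=(1-p)G_l+pG_{l-1}$, with corresponding $g_l^p$ and $M_l^p$. A prime on a function denotes its right derivative unless a side is indicated.

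### A. Proof of Theorem 1.A

We first prove three lemmas. Let $B=\max\{d,c_1,\dots,c_L\}/(1-\gamma)$ and $\omega=\sum_o\min\{f_0(o),f_1(o)\}$.

**Lemma 1.** *Equation (3) has a unique solution among families of continuous, concave, nonnegative, positively homogeneous functions. The solution satisfies:*

1. *$W_l(0,1)=0$, and $0\le W_l(m+\delta)-W_l(m)\le B\|\delta\|_1$ for $\delta\in\mathbb R_+^2$. In particular, $W_l(m)\le Bm_0$.*
2. *$W_l(m)\le\Lambda_l(\gamma m_0+m_1)$.*
3. *$W_{l-1}(m)-W_l(m)\le e_l\|m\|_1$.*

*The same statements hold for $G_l$. Moreover, for $l\ge1$,*

$$\tfrac12\,\omega d\min\{1,c_l/e_l\}\le M_l<\Lambda_l.\tag{6}$$

*Proof.* Functions of this class are superadditive and hence nondecreasing. The right side of (3) preserves the class. Since $\|z\|_1\le\|m\|_1$, it is a $\gamma$-contraction in the supremum norm on $\{\|m\|_1=1\}$. This gives existence and uniqueness.

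For items 1 and 2, it suffices to check that the contraction preserves them. At $m=(0,1)$, the stop branch is at most $0$. Given a move $(k,n)$ at $m+\delta$, use $(\min\{k,m_0\},\min\{n,m_1\})$ at $m$. The immediate cost falls by at most $(1-\gamma)B\|\delta\|_1$, and $z$ falls coordinatewise by a total of at most $\|\delta\|_1$. This proves item 1. Item 2 follows from

$$Q_l^0\le dn+\gamma\Lambda_l(m_0+q_ln)=\Lambda_l(\gamma m_0+n).$$

Item 3 is trivial for $l=1$. For $l\ge2$, let $\varepsilon\ge0$ be the maximum of $W_{l-1}-W_l$ on $\{\|m\|_1=1\}$. Play an optimal move of level $l-1$ at level $l$, and let $z$ be as in (1). Since $q_{l-1}\le q_l$, we have $W_{l-1}(m)\le dn+\gamma G_{l-1}(z)$. Therefore $Q_l^0\ge W_{l-1}(m)-\gamma\varepsilon$ and $Q_l^1\ge W_{l-1}(m)-e_l$. Thus $\varepsilon\le\max\{\gamma\varepsilon,e_l\}$, which gives $\varepsilon\le e_l$.

Summing over observations transfers the three items to $G_l$. Item 2 and $G_l[1]=0$ give $M_l<\Lambda_l$. The move $k=0$, $n=\min\{1,c_l/e_l\}$ shows that $W_l(1,1)\ge dn$. Finally, $G_l[1/2]\ge\frac\omega2W_l(1,1)$. ∎

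**The attacker's strategy.** Take $m_0=1$ and define

$$H_l(n)=\max_{0\le k\le1}\min\{Q_l^0(k,n),Q_l^1(k,n)\},\qquad n\ge0.$$

Let $k_l(n)$ be the smallest maximizer. We have $k_l(n)<1$, because $k=1$ makes both continuation terms vanish. The function $H_l$ is concave, and $H_l(n)\le c_l+B-r_ln$. It therefore has a smallest maximizer $x_l^*$, and

$$w_l(x)=H_l(\min\{x,x_l^*\}).\tag{7}$$

Set $\beta_l=x_l^*/(1+x_l^*)$. At odds $x\in[0,\infty]$, put $n=\min\{x,x_l^*\}$ and $k=k_l(n)$. In state $0$, the strategy $\pi_A^*$ starts with probability $k$. In state $1$, it aborts with probability $1-x_l^*/x$ if $x>x_l^*$, and it continues otherwise. After observation $o$, the odds become

$$x^o=\frac{(k+q_ln)f_1(o)}{(1-k)f_0(o)},$$

with $x^o=\infty$ if $f_0(o)=0$. This agrees with Bayes' rule whenever that rule applies. Let $b^o$ be the corresponding belief.

**The defender's strategy.** The two tangent vectors of $W_l$ at $b$ are

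$$\lambda_l(b,\pm)=\big(w_l(x)-xw_l'(x\pm),\;w_l'(x\pm)\big).$$

We use the conventions $w_l'(0-)=w_l'(0+)$, $\lambda_l(1,\pm)=(w_l(x_l^*),0)$ and $\lambda_0=0$. These vectors lie in the compact convex set

$$\mathcal V_l=\{\lambda\in[0,B]^2:\lambda\cdot m\ge W_l(m)\text{ for all }m\in\mathbb R_+^2\},$$

where we take $\mathcal V_0=\{0\}$. Hence $W_l(m)=\min_{\lambda\in\mathcal V_l}\lambda\cdot m$.

A *plan* at level $l$ consists of a stopping probability $p$ and vectors $(u_{ao},v_{ao})\in\mathcal V_{l-a}$. With weights $\nu_1=p$ and $\nu_0=1-p$, put

$$X=\sum_{a,o}\nu_af_0(o)u_{ao},\qquad Y=\sum_{a,o}\nu_af_1(o)v_{ao},$$

$$\Phi=\big(pc_l+\gamma\max\{X,Y\},\;\max\{0,\,d-pe_l+\gamma_lY\}\big).$$

The plan is *admissible* for $(b,\sigma)$ if $\Phi\le\lambda_l(b,\sigma)$ coordinatewise.

**Lemma 2.** *Let $b<1$ and $\sigma\in\{-,+\}$. An admissible plan exists, and the stopping probability of every admissible plan is optimal in the stage game at $b$. Without changing this probability, each $(u_{ao},v_{ao})$ can be taken to be a convex combination of $\lambda_{l-a}(b^o,-)$ and $\lambda_{l-a}(b^o,+)$.*

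*Proof.* The triples $(p,X,Y)$ of all plans form a compact convex set $\mathcal Z$. Consider

$$\ell=pc_lm_0+(d-pe_l)n+\gamma(z_0X+z_1Y),$$

which is affine in the triple and affine in the move. Its minimum for fixed $p$ is $Q_l^p(k,n)$, and its maximum over moves is $m\cdot\Phi$. The minimax theorem gives $W_l(m)=\min_{\mathcal Z}m\cdot\Phi$ for all $m\in\mathbb R_+^2$. Both coordinates of $\Phi$ are convex, so $\Phi(\mathcal Z)+\mathbb R_+^2$ is closed and convex. By separation it contains $\mathcal V_l$. Thus admissible plans exist.

For an admissible plan, $m=(1,x)$ and any move,

$$W_l(m)=m\cdot\lambda_l(b,\sigma)\ge m\cdot\Phi\ge\ell\ge Q_l^p(k,n).$$

Hence $p$ is optimal. For the move of $\pi_A^*$, the last term is at least $W_l(m)$, so equality holds throughout. Each $(u_{ao},v_{ao})$ with $\nu_a>0$ therefore supports $W_{l-a}$ at $(f_0(o)z_0,f_1(o)z_1)$. There are three cases.

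- If $0<b^o<1$, the vector is already a convex combination of the two tangents.
- If $b^o=0$, it dominates $\lambda_{l-a}(0,+)$, and we replace it by that tangent.
- If $b^o=1$, then $f_0(o)=0$, so $u_{ao}$ does not enter $X$. We replace the vector by $\lambda_{l-a}(1,+)$, whose second coordinate is $0$.

No replacement increases $X$ or $Y$. Vectors with $\nu_a=0$ can be chosen freely. ∎

For $b\le\beta_l$, select a plan as in Lemma 2, with the smallest admissible $p$ if $\sigma=-$ and the largest if $\sigma=+$. For $b>\beta_l$, the tangents and the updated beliefs are those of $(\beta_l,+)$, and we use that plan for both values of the bit. The strategy $\pi_D^*$ stops with the probability $p_l(b,\sigma)$ of the selected plan. After $(a,o)$, it draws the new bit with the weights of the convex combination. The initial bit is arbitrary.

**Lemma 3.** *From any level $l$ and belief $b$, the strategy $\pi_D^*$ guarantees a cost of at most $W_l[b]$, and $\pi_A^*$ guarantees a cost of at least $W_l[b]$. A defender strategy is a best response to $\pi_A^*$ exactly when it uses only minimizing branches at reached histories.*

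*In any Nash equilibrium and at any reached history, the continuation cost is $W_l[b]$. The defender's stopping probability and the attacker's conditional move form a saddle point of the stage game there.*

*Proof.* Under $\pi_D^*$, define the potential to be the coordinate of $\lambda_l(b,\sigma)$ that belongs to the true state, and $0$ after termination. By admissibility, the expected immediate cost plus $\gamma$ times the expected next potential is at most the current potential. This holds in both states and for both attacker actions. Potentials are bounded, so summing over time gives the first guarantee.

Under $\pi_A^*$, the belief is correct whatever the defender does. Given the public history and the action $a$, the expected immediate cost plus $\gamma$ times the expected next value of $W$ equals $Q_l^a\ge W_l[b]$. Equality holds exactly for a minimizing branch. Summing over time gives the second guarantee and the description of best responses.

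Now take an equilibrium, which by perfect recall we may write in behavior strategies. At a reached history, let $p$ be the stopping probability, $(k,n)$ the conditional move, and $\chi$ the continuation cost. The defender could play any $p'$ there and then follow $\pi_D^*$ from the resulting belief. The attacker could play any $(k',n')$ and then follow $\pi_A^*$. Neither deviation is profitable, so

$$Q_l^p(k',n')\le\chi\le Q_l^{p'}(k,n)\qquad\text{for all }p',k',n'.$$

This is the saddle point property, and it gives $\chi=W_l[b]$. ∎

*Proof of Theorem 1.A.* By Lemma 3, $(\pi_D^*,\pi_A^*)$ is an equilibrium. The second coordinate of $\lambda_l(\beta_l,+)$ is $0$, so admissibility gives $p_l(\beta_l,+)\ge d/e_l$.

*Pure equilibria.* If the supports are disjoint, the defender can stop exactly when $s=1$, which guarantees a cost of at most $0$. Never starting guarantees a cost of at least $0$. These two strategies form a pure equilibrium.

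If the supports overlap, then $W_L[0]\ge\min\{\gamma M_L,c_L\}>0$ by (6). Against a pure attacker strategy, the state of a running game is a function of the public history, by induction on time. The defender can then again stop exactly when $s=1$ and pay at most $0$. Thus no pure attacker strategy is optimal.

*An instance without a stationary equilibrium.* Take $L=2$, $f_0=f_1$, and the remaining values from [1]: $\gamma=0.99$, $d=1$, $c_j=2/j$, $r_j=20/j$ and $\phi_j=1/(2j)$. Then $G_j=W_j$. Put $\mu_j(y)=y/(1-\gamma+(1-\gamma_j)y)$. We claim that

$$w_j(x)=\gamma M_j+(1+\gamma_jM_j)\min\{x,y_j\},\qquad M_j=\mu_j(y_j),\tag{8}$$

where $y_j$ is a root of

$$(1+y)\mu_j(y)=c_j-r_jy+\gamma(1+q_jy)\frac{w_{j-1}(y)}{1+y}.\tag{9}$$

Under (8), $W_j[\cdot]$ rises linearly from $\gamma M_j$ to its unique maximum $M_j$ at $\xi_j=y_j/(1+y_j)$, and then falls linearly to $0$.

For $j=1$, the difference of the two sides of (9) changes sign on $(0.034,0.035)$. A root in this interval gives $M_1<1.27$ and $w_1(y_1)\in(1.30,1.32)$. For $j=2$ and $y\in[0.035,0.04]$, the last term of (9) lies in $(1.27,1.30)$. The left side is below $1.91$ at $0.035$ and above $2.04$ at $0.04$. So there is a root $y_2\in(0.035,0.04)$, with $M_2\in(1.84,1.98)$. In particular, $\xi_2>\xi_1$.

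We check that (8) solves (3). For $n\le y_j$, the continue branch is uniquely maximized by lifting the next belief to $\xi_j$, and its value is then $w_j(n)$. With this move,

$$Q_j^1-Q_j^0=c_j-e_jn+\gamma(1+q_jn)(W_{j-1}[\xi_j]-M_j).$$

This is strictly decreasing in $n$ and vanishes at $y_j$ by (9). Hence $H_j=w_j$ on $[0,y_j]$.

It remains to show that $H_j(n)\le w_j(y_j)$ for $n>y_j$. For $j=1$, the stop branch gives this. For $j=2$, use $p=1/4$. The function $G_2^{1/4}[\cdot]$ is maximal at $\xi_2$, because its right slope there is negative and its left slope is

$$\tfrac34(1-0.2475M_2)-\tfrac14w_1(y_1)>0.$$

Thus $H_2(n)\le\frac14-\frac74n+\gamma(1+q_2n)G_2^{1/4}[\xi_2]$. This affine bound equals $w_2(y_2)$ at $y_2$ and has slope at most $-\frac74+\gamma_2M_2<0$. This proves (8).

By Lemma 3, in every equilibrium the defender continues in the first time-step. The belief is $\xi_2$ in the second time-step and after every further step taken at level $2$. In each step at level $2$, the starting probability lies strictly between $0$ and $1$.

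Suppose that both strategies are stationary. Let $(u,v)$ be the largest costs that the attacker can inflict from states $0$ and $1$ when the defender is at $(l,b)=(2,\xi_2)$. Define $(u',v')$ likewise at $(1,\xi_2)$, and let $p$ be the stopping probability at $(2,\xi_2)$. The attacker mixes in the first two time-steps, so

$$u=v,\qquad(1-p)u+pu'=(1-p)v+pv'.$$

If $p=0$, the defender never stops, and $u=\gamma\Lambda_2<\Lambda_2=v$. So $p>0$ and $u'=v'$. The defender's continuation from $(1,\xi_2)$ then guarantees $u'$ from every distribution of the state, whence $u'\ge M_1$. But Lemma 3 gives $u'=(1-\xi_2)u'+\xi_2v'=W_1[\xi_2]<M_1$, a contradiction. ∎

### B. Proof of Theorem 1.B

The main step is to compare the slopes of the value functions at adjacent levels. Put

$$\Delta_l=\sup_{x\ge0}\big(w_{l-1}'(x)-w_l'(x)\big)\in[0,B].$$

Since $g_l'(y)=\sum_{o:f_0(o)>0}f_1(o)\,w_l'\big(yf_1(o)/f_0(o)\big)$, we also have $g_{l-1}'-g_l'\le\Delta_l$. By (7), $w_l'=\max\{0,H_l'\}$.

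**Lemma 4.** *If $H_l$ is differentiable at $n>0$, then for some $p\in[0,1]$,*

$$H_l'(n)=d-pe_l+\gamma_l\min\{(g_l^p)'(q_ln),\,M_l^p\}.\tag{10}$$

*Proof.* By the minimax theorem, $H_l(n)=\min_p\{pc_l+(d-pe_l)n+\gamma\hat g^p(q_ln)\}$, where

$$\hat g^p(y)=\max_{0\le k\le1}G_l^p(1-k,k+y)=(1+y)\max_{\xi\ge y/(1+y)}G_l^p[\xi].$$

Let $y_p<\infty$ be the odds of the smallest maximizer of $G_l^p[\cdot]$. Then $\hat g^p(y)$ equals $(1+y)M_l^p$ for $y\le y_p$ and $g_l^p(y)$ for $y\ge y_p$. The line $(1+y)M_l^p$ lies above the concave function $g_l^p$ and touches it at $y_p$. Hence $(\hat g^p)'=\min\{(g_l^p)',M_l^p\}$.

Fix a $p$ that attains the minimum at $n$. The corresponding expression is a concave majorant of $H_l$ that touches it at $n$. Its right derivative is therefore a supergradient of $H_l$ at $n$, and so equals $H_l'(n)$. ∎

Bounds obtained from (10) hold outside a countable set, and they extend to all points by right continuity. In particular, for $l\ge2$,

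$$\Delta_l\le\sup w_{l-1}'\le d+\gamma_{l-1}\max\{M_{l-1},M_{l-2}\}<\Lambda_{l-1}.\tag{11}$$

The last step uses (6) and the fact that $\Lambda_j$ is nondecreasing in $j$.

**Lemma 5.** *If (4) holds at all levels $2,\dots,L$, then $\gamma_l\Delta_l<e_l$ for every $l$.*

*Proof.* We use induction, starting from $\Delta_1=0$. If $\gamma_l\Lambda_{l-1}\le e_l$, the claim follows from (11).

Otherwise $q_l=q_{l-1}$. Let $H_l$ and $H_{l-1}$ be differentiable at $x>0$, and put $\mu=\min\{g_{l-1}'(q_lx),M_{l-1}\}\ge0$. For every $p$, the definition of $\Delta_{l-1}$ and item 3 of Lemma 1 give

$$(g_{l-1}^p)'\le g_{l-1}'+p\Delta_{l-1},\qquad M_{l-1}^p\le M_{l-1}+pe_{l-1}.$$

By (10) and the induction hypothesis, $w_{l-1}'(x)\le d+\gamma_l\mu$. In the same way,

$$(g_l^p)'\ge g_{l-1}'-(1-p)\Delta_l,\qquad M_l^p\ge M_{l-1}-(1-p)e_l,$$

and (10) gives $w_l'(x)\ge d+\gamma_l\mu-\max\{e_l,\gamma_l\Delta_l\}$. Subtracting, we find $\Delta_l\le\max\{e_l,\gamma_l\Delta_l\}$. Since $\gamma_l<1$, it follows that $\Delta_l\le e_l$, and so $\gamma_l\Delta_l<e_l$. ∎

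*Proof of Theorem 1.B.* We use only the conclusion of Lemma 5. It implies that

$$D(n)=Q_l^1(0,n)-Q_l^0(0,n)=c_l-e_ln+\gamma(g_{l-1}-g_l)(q_ln)$$

is strictly decreasing. Fix $m_0=1$ and $n$, and introduce

$$\zeta=\frac{q_ln}{1+q_ln},\qquad\xi=\frac{k+q_ln}{1+q_ln}\in[\zeta,1],$$

$$\theta(\zeta)=\frac{c_l(1-\zeta)-e_l\zeta/q_l}{\gamma},\qquad F(\xi)=G_{l-1}[\xi]-G_l[\xi].$$

Then

$$Q_l^p=dn+\gamma(1+q_ln)\big\{G_l[\xi]+p\big(\theta(\zeta)+F(\xi)\big)\big\}.\tag{12}$$

The function $\theta$ is strictly decreasing, and $\theta(\zeta)+F(\zeta)$ has the sign of $D(n)$.

*Monotonicity.* Let $(p,\xi)$ and $(p',\xi')$ be saddle points of (12) for $\zeta<\zeta'$, and suppose that $p>p'$. Since $p>0$ and $p'<1$,

$$\theta(\zeta)+F(\xi)\le0\le\theta(\zeta')+F(\xi').\tag{13}$$

Hence $F(\xi')>F(\xi)$. The point $\xi'$ is feasible for $\zeta$, so $G_l^p[\xi]\ge G_l^p[\xi']$. It follows that $G_l^{p'}[\xi]>G_l^{p'}[\xi']$.

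As $\xi'$ maximizes $G_l^{p'}$ on $[\zeta',1]$, we must have $\xi<\zeta'$, and concavity then forces $\xi'=\zeta'$. By (13), $\theta(\zeta')+F(\zeta')\ge0$. Since $D$ is strictly decreasing and $\zeta\le\xi<\zeta'$,

$$\theta(\zeta)+F(\xi)\ge\theta(\xi)+F(\xi)>0.$$

This contradicts (13), so $p\le p'$.

By Lemma 2, we obtain $p_l(b,\sigma)\le p_l(b',\sigma')$ for $b<b'\le\beta_l$ and all bits. Next, let $0<b\le\beta_l$ and $b_i\uparrow b$. Then $\lambda_l(b_i,-)\to\lambda_l(b,-)$, so the plans selected for $(b_i,-)$ accumulate at a plan that is admissible for $(b,-)$. Its stopping probability is at most $p_l(b,+)$. By minimality, $p_l(b,-)\le p_l(b,+)$. At $b=0$ the same holds because the two tangents coincide. Above $\beta_l$ the probability is $p_l(\beta_l,+)$. This proves (5). Given a public history, the stopping probability lies between $p_l(b,-)$ and $p_l(b,+)$, so the equilibrium is monotone.

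*Best response.* Let $\alpha_l=\inf\{b:p_l(b,+)>0\}\le\beta_l$. By the saddle point property, continuing is a minimizing branch against $\pi_A^*$ below $\alpha_l$, and stopping is one above $\alpha_l$. Choose a minimizing branch at $\alpha_l$ and apply Lemma 3.

*Starting set.* We have $k_l(n)>0$ exactly when the concave function $\xi\mapsto\min\{G_l[\xi],\theta(\zeta)+G_{l-1}[\xi]\}$ has a positive right derivative at $\zeta$. This means:

- $\zeta<\xi_l$ if $D(n)>0$;
- $\zeta<\min\{\xi_l,\xi_{l-1}\}$ if $D(n)=0$;
- $\zeta<\xi_{l-1}$ if $D(n)<0$.

Since $D$ is strictly decreasing, the first two cases together describe an interval of values of $n$. The third describes another, which is empty for $l=1$ because $\xi_0=0$. Finally, $n=\min\{x,x_l^*\}$ is nondecreasing in $b$. ∎

### C. Proof of Theorem 1.C

Write $\Lambda=\Lambda_{l-1}$. The failure of (4) means that $\gamma_{l-1}<\gamma_l$ and $\gamma_l\Lambda>e_l$. We first produce the alternations in a limiting recursion. We then transfer them to $\Gamma$ and make sure that they are reached.

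For $\iota\in[0,1]$, the *$\iota$-recursion* is (3) at levels $j\le l$, with (1) replaced by $z=(m_0-k,\,\iota k+q_jn)$. It is a $\gamma$-contraction on the class of Lemma 1, also when some costs are zero. We mark the data and the solution of the $0$-recursion with bars. In that recursion, $k=0$ is optimal and $\bar w_j(0)=0$. We take $\bar c_j=0$ for $j\le l-2$, so that $\bar W_j=0$ at those levels.

**Lemma 6.** *There are $\bar c_{l-1},\bar c_l>0$, distributions $\bar f_0,\bar f_1$ with overlapping supports, and points $0<x_1<\dots<x_{2N}$ with the following property. At level $l$ and $m=(1,x_i)$, the unique optimal move is $(0,x_i)$, and $\bar Q_l^1-\bar Q_l^0$ has the sign $(-1)^i$ at this move.*

*Proof.* Fix $\tau\in[\sqrt{\gamma_{l-1}/\gamma_l},1)$ and equally spaced points $\tau=x_0<x_1<\dots<x_{2N+1}=\sqrt\tau$. Define a continuous function $\psi$ on $[\tau,1]$ by $\psi(x_i)=(-1)^i$ for $i\le2N$, by $\psi(x)=1-x$ on $[\sqrt\tau,1]$, and by linear interpolation.

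*Observations.* For small $\varepsilon>0$, define a random variable $T\in[\tau^2,\sqrt\tau]$ as follows.

- If the slope of $\psi$ falls by $\kappa$ at $x_i$, put mass $\varepsilon\kappa/(\gamma_l\Lambda)$ at $\tau x_i$.
- If the slope rises by $\kappa$ at $x_i$, put mass $\varepsilon\kappa/(\gamma_ld)$ at $x_i$.
- Divide the remaining mass between $\tau^2$ and $\tau$ so that $\Pr[T\ge\tau]=(e_l-\varepsilon)/(\gamma_l\Lambda)$.

Because $0<e_l<\gamma_l\Lambda$, the masses at $\tau^2$ and $\tau$ are both positive for small $\varepsilon$. We also take $\varepsilon$ so small that $\gamma_l\Lambda\Pr[T>\tau]<r_l$.

Use one observation for each value $t$ of $T$, with $\bar f_1(t)=\Pr[T=t]$ and $\bar f_0(t)=q_lt\Pr[T=t]$. One further observation carries the remaining mass of $\bar f_0$. Then

$$\gamma\bar g_j(q_ln)=\gamma_l\,\mathbb E[T\,\bar w_j(n/T)].\tag{14}$$

*Level $l-1$.* Put $\bar c_{l-1}=(\Lambda+r_{l-1})/\tau$. We check that $\bar w_{l-1}(x)=\Lambda\min\{x,1/\tau\}$ solves the recursion. The updated odds $n\gamma_{l-1}/(\gamma_lT)$ are at most $n$. So for $n\le1/\tau$, the continue branch is $dn+\gamma_{l-1}\Lambda n=\Lambda n$. The stop branch $\bar c_{l-1}-r_{l-1}n$ decreases and meets it at $n=1/\tau$, as required.

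*Level $l$.* Put

$$P=\frac d{1-\gamma_l\mathbb ET},\qquad\bar c_l=P+r_l-\gamma_l\Lambda\,\mathbb E\min\{1,T/\tau\}.\tag{15}$$

Since $\gamma_lT\ge\gamma_{l-1}$, we have $P\ge\Lambda$ and hence $\bar c_l>0$. By (14), the stop branch is

$$S(n)=\bar c_l-r_ln+\gamma_l\Lambda\,\mathbb E\min\{n,T/\tau\}.$$

It satisfies $S(1)=P$ and is strictly decreasing on $[1,\infty)$.

Consider the functions in the class of Lemma 1 with $w(0)=0$ and

$$w(x)=P-d(1-x)^+\qquad\text{for }x\ge\sqrt\tau.\tag{16}$$

They form a closed set, which is nonempty because $P\ge d$. If $n\ge\tau$, then $n/T\ge\sqrt\tau$. So for any such $w$, the continue branch at $n\ge\tau$ is

$$C(n)=P-d(1-n)-\gamma_ld\,\mathbb E(T-n)^+.$$

An atom of $T$ at $t$ lowers the slope of $S-C$ at $t/\tau$ by $\gamma_l\Lambda\Pr[T=t]$. It raises the slope at $t$ by $\gamma_ld\Pr[T=t]$. By the choice of $T$, the slope changes inside $(\tau,1)$ are exactly those of $\varepsilon\psi$. On $(\sqrt\tau,1)$ the slope is $-e_l+\gamma_l\Lambda\Pr[T\ge\tau]=-\varepsilon$, and $S(1)=C(1)$. Therefore

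$$S-C=\varepsilon\psi\qquad\text{on }[\tau,1].\tag{17}$$

The minimum of the two branches is concave in $n$. It equals $P-d(1-n)$ on $[\sqrt\tau,1]$ and is below $P$ for $n>1$. It is thus strictly increasing on $[0,1]$, and the recursion preserves (16) as well as $w(0)=0$. The fixed point $\bar w_l$ therefore satisfies (16), and (17) gives the required signs.

Strict increase forces $n=x_i$ in an optimal move at $(1,x_i)$. For every $k<1$, the observation $t=\tau^2$ then yields odds above $1/\tau$, where $\bar w_l$ and $\bar w_{l-1}$ are positive constants. Its contribution to each branch is a positive multiple of $1-k$. All other contributions are nonincreasing in $k$. This forces $k=0$. ∎

*Proof of Theorem 1.C.* For $K\ge2$, set $c_l=K\bar c_l$, $c_{l-1}=K\bar c_{l-1}$, and $c_j=1$ at all other levels. Set

$$f_s=(1-1/K)\bar f_s+\tilde f_s/K,$$

where $\tilde f_0,\tilde f_1$ are distributions on a new finite alphabet, to be chosen after $K$.

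*Transfer to $\Gamma$.* The functions $W_j(m_0/K,m_1)$, $j\le l$, solve the $(1/K)$-recursion with costs $c_j/K$. Applied to $\bar W$, the operator of this recursion returns $\bar W+o(1)$ as $K\to\infty$, uniformly in $\tilde f$. By contraction, the solutions converge to $\bar W$. Both branches then converge uniformly on bounded sets, again uniformly in $\tilde f$.

Along any sequence with $K\to\infty$ and $x\to x_i$, optimal moves of the rescaled stage game at $(1,x)$ therefore converge to the unique optimal move of Lemma 6. Hence there are disjoint open intervals $I_i\ni x_i$ with the following property for all large $K$ and all $\tilde f$. At level $l$ of $\Gamma$ and odds in $KI_i$, the difference $Q_l^1-Q_l^0$ has the sign $(-1)^i$ at every optimal move. Every saddle point there has $p=1$ for odd $i$ and $p=0$ for even $i$. Fix such a $K$, large enough that also $c_l>\Lambda_l$.

*Bounds that do not depend on $\tilde f$.* The constant $B$ does not depend on $\tilde f$, and (6) gives a lower bound $\mu>0$ for $M_1,\dots,M_L$ that does not either. The continue branch shows that $G_j[0]=W_j[0]\le\gamma M_j$. By Lemma 1,

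$$G_j[\xi]\le\min\{\gamma M_j+B\xi,\;B(1-\xi)\}.$$

So for $j\ge1$, all maximizers of $G_j[\cdot]$ lie in $[\delta,1-\delta]$, where $\delta=(1-\gamma)\mu/B$.

Consider a saddle point at a level $j\ge2$ and $m=(1,x)$. Its stop branch is nonnegative, so $n\le\bar x:=\max_i(c_i+B)/r_i$. In the notation of (12), $\xi$ maximizes $G_j^p$ on $[\zeta,1]$. Hence $\delta\le\xi\le\max\{\zeta,1-\delta\}$. The odds of $\xi$ thus lie in a compact interval $\mathcal Y\subset(0,\infty)$ that does not depend on $\tilde f$. Moreover, $x>\bar x$ implies $p>0$, since the best reply to $p=0$ has $n=x$.

*Choice of $\tilde f$.* Call $KI_1,\dots,KI_{2N}$ and $(\bar x,2\bar x)$ the *targets*. On the alphabet $\{-R,\dots,R\}$, take $\tilde f_1(i)\propto\rho^i$ and $\tilde f_0(i)\propto\rho^{-i}$. The likelihood ratios are $\rho^{2i}$. Choose $\rho>1$ close to $1$, and then $R$ large, so that for every $y\in\mathcal Y$ the set $\{y\rho^{2i}:|i|\le R\}$ meets every target. Sorting all observations by likelihood ratio makes $(f_0,f_1)$ TP-2.

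*Reaching the targets.* Take any equilibrium and a reached history with level at least $2$ and $b<1$. By Lemma 3 and the choice of $\tilde f$, each defender action of positive probability is followed by reached histories with odds in every target.

If $L=l$, the defender continues in the first time-step, because $W_l[0]\le\gamma\Lambda_l<c_l$. All targets are then reached at level $l$.

If $L>l$, consider a reached history with level $j>l$ and $b<1$. Either the defender stops there with positive probability, or it continues and reaches finite odds above $\bar x$, where it stops with positive probability. In both cases all targets are reached at level $j-1$. By descending induction, they are reached at level $l$.

Choose reached histories $h_i$ of level $l$ with odds in $KI_i$. Lemma 3 gives the stated stopping probabilities. ∎

## Appendix B: Instances with the Original Parameterization

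**An instance without a threshold best response.** Take $L=2$, $\gamma=0.99$, $\phi_j=1/(2j)$, $d=1$ and $r_j=0.2/j$. Then $\gamma_2\Lambda_1>1.47>e_2$, so (4) fails.

Fix $N$. For all small $\varepsilon$, the construction of Lemma 6 applies to every $\tau\in[5/6,9/10]$, and the resulting costs are continuous in $\tau$. As $\varepsilon\to0$, the variable $T$ concentrates on $\{\tau^2,\tau\}$, with $\Pr[T=\tau]\to e_2/(\gamma_2\Lambda_1)$. By (15), the limit of $(\bar c_1,\bar c_2)$ is, to two decimals, $(2.62,1.15)$ at $\tau=5/6$ and $(2.42,1.54)$ at $\tau=9/10$. For small $\varepsilon$, some intermediate $\tau$ therefore gives $\bar c_1=2\bar c_2$.

The resulting game has $c_j=|\mathrm R_{\rm cost}|/j$, as in [1]. By Lemma 3, every best response to $\pi_A^*$ continues in the first time-step. In the second, it reaches each $KI_i$, where it must stop for odd $i$ and continue for even $i$. No threshold strategy does this.

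**The experimental parameters of [1].** Here $L=7$, $\gamma=0.99$, $\phi_j=1/(2j)$, $d=1$, $c_j=2/j$ and $r_j=20/j$. Let $f_0,f_1$ be arbitrary. A defender that always stops with probability $d/e_j$ has expected cost $0$ from state $1$. From state $0$ its cost is at most $U_j$, where

$$U_0=0,\qquad U_j=\frac{2/j+0.99\,U_{j-1}}{1+0.2/j}.$$

This gives $U_j<3.6$ for $j\le6$. Together with the continue branch, we get $W_j[b]\le\min\{3.6(1-b),\,b+0.99M_j\}$. Since $M_j\le\max_bW_j[b]$, it follows that $M_j\le3.6/1.036<3.48$. By (11), for $2\le l\le7$,

$$\gamma_l\Delta_l\le\gamma_7(1+3.48\gamma_6)<3.83<27/7\le e_l.$$

The conclusion of Lemma 5 thus holds, and so do all conclusions of Theorem 1.B.
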